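\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,url}

\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\bbL{\mathbb{L}}
\def\fg{\mathfrak{g}}
\def\fh{\mathfrak{h}}
\def\fk{\mathfrak{k}}
\def\fp{\mathfrak{p}}
\def\fq{\mathfrak{q}}
\def\fa{\mathfrak{a}}
\def\calX{\mathcal{X}}
\def\calA{\mathcal{A}}
\def\calI{\mathcal{I}}
\def\calR{\mathcal{R}}
\def\ad{\operatorname{ad}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\Sym{\mathrm{Sym}}
\def\Sp{\mathrm{Sp}}
\def\dd{\mathrm{d}}
\def\wt{\widetilde}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Minimal and complete canonical terms for the $f$-divergences of exponential families on hyperbolic and symmetric spaces}
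\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Okamura proved that the $f$-divergences between two Poincar\'e distributions, or two hyperboloid distributions, depend only on three terms which form a maximal invariant of the pair of parameters. They later extended this reduction to general transformation models.
We determine the best possible reduction for a class of exponential families which contains these two families and their analogues on all irreducible Hermitian symmetric spaces of noncompact type.

Each family has a root system, of rank $\ell$ with $N$ positive roots. We show that every $f$-divergence is a function of $N+2\ell$ explicit polynomials, and that no smaller number of continuous terms suffices. Conversely, for almost every pair of parameters, the $f$-divergences determine these polynomials, up to a symmetry of order at most two. No formula for the normalizer is needed: the converse is proved by reducing the moments of the log-likelihood ratio modulo primes.
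The maximal invariant is in general too large. On the Siegel upper-half space of degree $n$, the orbits of pairs depend on at least $2n^2+n$ parameters, whereas the $f$-divergences depend on exactly $n^2+2n$. For the hyperboloid and Poincar\'e distributions, we classify all pairs having the same $f$-divergences.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Divergences in hyperbolic statistical models}

Data embedded in a hyperbolic space, or in a symmetric space of matrices, are naturally modeled by families of distributions which are stable under isometries. The $f$-divergences between two such distributions seldom have a closed form, so it is useful to know on which quantities they depend. Let us review the earlier work on these families and on this question:
\begin{itemize}
\item The hyperboloid distributions~\cite{Jensen} form an exponential family on real hyperbolic space. Tojo and Yoshino~\cite{TY} obtained them, together with the Poincar\'e distributions on the upper-half plane, from a construction in representation theory.

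\item Nielsen and Okamura~\cite[Theorems 1 and 2]{NO22} proved that any $f$-divergence between Poincar\'e distributions is a function of $(\det\theta,\det\theta',\tr(\theta'\theta^{-1}))$, and that any $f$-divergence between hyperboloid distributions is a function of the three Minkowski products of $\theta$ and $\theta'$. In both cases, they showed that the triplet is a maximal invariant, that is, it labels the orbits of pairs.

\item The same authors~\cite{NO26} recently proved that in a general transformation model the $f$-divergences are functions of a maximal invariant of the pair. This is the most general reduction that we know of. See also Cheng~\cite{Cheng} for the invariance of the associated statistical manifolds.

\item A Hermitian symmetric space is a coadjoint orbit, and the analogues of the Poincar\'e distributions on it are Gibbs distributions in the sense of Souriau. Neeb~\cite{Neeb} classified the coadjoint orbits which carry such distributions.
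\end{itemize}
Invariance bounds from above the information about a pair of parameters that the $f$-divergences contain. It does not tell whether this bound is attained.

\subsection{Contributions and paper outline}

In \S\ref{sec:family}, we consider one exponential family for each $3$-graded real simple Lie algebra. Let $\ell$ be the rank of its restricted root system and $N$ the number of positive roots. Our main result (Theorem~\ref{thm:main}) has three parts:
\begin{itemize}
\item \emph{Sufficiency.} Every $f$-divergence is a function of $N+2\ell$ explicit polynomials in $(\theta,\theta')$, the canonical terms. For $\ell=N=1$, this is the result of~\cite{NO22}.
\item \emph{Minimality.} No smaller number of continuous functions of $(\theta,\theta')$ has this property.
\item \emph{Completeness.} For almost every pair, the $f$-divergences determine the canonical terms up to a group of order at most two. This group is trivial for the hyperboloid, Poincar\'e and Siegel families.
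\end{itemize}
Sufficiency is short once the terms are identified. The other two parts are proved in \S\ref{sec:converse}.

In \S\ref{sec:examples}, we deduce that the Poincar\'e plane is the only irreducible Hermitian symmetric space of noncompact type on which the reduction of~\cite{NO22,NO26} gives the optimal number of terms (Corollary~\ref{cor:hermitian}; see Table~\ref{tab:count}). We also describe, without any exceptional set, the pairs of hyperboloid distributions which have the same $f$-divergences (Theorem~\ref{thm:hyperboloid}). We conclude in \S\ref{sec:concl}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Sample space & $\fg$ & Roots & $N+2\ell$ & Codimension of orbits\\ \hline
Hyperboloid $\bbL^d$ & $\mathfrak{so}(1,d+1)$ & $A_1$ & $3$ & $3$\\
Siegel space of degree $n$ & $\mathfrak{sp}(2n,\bbC)$ & $C_n$ & $n^2+2n$ & $\ge 2n^2+n$\\
Complex hyperbolic $n$-space & $\mathfrak{sl}(n+1,\bbC)$ & $A_n$ & $n(n+5)/2$ & $\ge n^2+2n$\\
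Quaternionic hyperbolic $n$-space & $\mathfrak{sl}(n+1,\mathbb{H})$ & $A_n$ & $n(n+5)/2$ & $\ge 2n^2+n-3$\\
Positive-definite $n\times n$ matrices & $\mathfrak{sp}(2n,\bbR)$ & $C_n$ & $n^2+2n$ & $\ge n^2+2n$\\
Exceptional domain in $\bbC^{27}$ & $\mathfrak{e}_7(\bbC)$ & $E_7$ & $77$ & $\ge 133$\\ \hline
\end{tabular}
\caption{The optimal number of terms, and the number of parameters of a maximal invariant (the codimension of a generic orbit of pairs). The lower bounds are $2\dim\fq-\dim\fh$ in the notation of \S\ref{sec:model}.}\label{tab:count}
\end{table}

Two ingredients come from other fields. First, the canonical terms are polarizations of basic invariants. For complex Lie algebras these are classical, as are their algebraic independence and their failure to generate all invariants of pairs~\cite{MF,CM,LMP}. Second, our argument in characteristic $p$ is an elementary version of the computation of a $p$-curvature and its spectrum~\cite{Katz,Kontsevich,EV}. Reduction modulo primes has also been applied to Gaussian moments~\cite{DEZ}.

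\section{The family of Gibbs distributions: An exponential family with a symmetric sample space}\label{sec:family}

\subsection{An exponential family parameterized by a convex cone}\label{sec:model}

In this subsection, we define the family and put a single parameter in normal form. The algebraic setting is that of causal symmetric spaces~\cite{MNO}. We use the standard structure theory of semisimple Lie algebras~\cite{Helgason}.

Let $\fg$ be a real simple Lie algebra with Killing form $B$. A complex simple Lie algebra, regarded as a real one, is allowed. Let $z\in\fg$ be a nonzero element such that $\ad z$ is diagonalizable with eigenvalues $-1,0,1$, and let $\fg_{-1},\fg_0,\fg_1$ be the eigenspaces. Choose a Cartan involution $\sigma$ with $\sigma z=-z$. Let $\fg=\fk\oplus\fp$ be the Cartan decomposition, and let $|x|^2:=-B(x,\sigma x)$. Denote by $\fk_0,\fp_0$ the intersections of $\fk,\fp$ with $\fg_0$, and by $\fk_1,\fp_1$ their intersections with $\fg_{-1}\oplus\fg_1$. Then
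\[
\fh:=\fk_0\oplus\fp_1,\qquad \fq:=\fp_0\oplus\fk_1
\]
are the $+1$ and $-1$ eigenspaces of the involution $\tau:=\sigma e^{i\pi\ad z}$. Let $H$, $K$, $K_0$ be the connected groups of inner automorphisms with Lie algebras $\fh$, $\fk$, $\fk_0$.

The sample space is the orbit $\calX:=Hz\subset\fq$. Its tangent space at $z$ is $\fk_1$, so $-B$ is an invariant Riemannian metric on it. Let $\mu$ be the volume measure. The parameter space is the open convex $H$-invariant cone
\[
\Theta:=\Big\{\theta\in\fq\ :\ \inf_{x\in\calX}B(\theta,x)/|x|>0\Big\}.
\]
The \emph{Gibbs distribution} with parameter $\theta\in\Theta$ has the $\mu$-density
\[
p_\theta(x):=\exp\big(-B(\theta,x)-F(\theta)\big),\qquad F(\theta):=\log\int_\calX e^{-B(\theta,x)}\mu(\dd x).
\]
We write $E_\theta$ for the expectation under $p_\theta$.

Let $\fa$ be a maximal abelian subspace of $\fp$ containing $z$, so that $\fa\subset\fp_0$. Let $\Delta$ be the restricted root system, $\fg^\alpha$ the root spaces and $W$ the Weyl group, which acts irreducibly on $\fa$. Choose the positive roots so that $z$ is dominant. By~\cite[Theorem 2.4]{MNO}, $\Delta$ is reduced and $z$ is the fundamental coweight of a simple root which has coefficient one in the highest root. Put
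\[
\ell:=\dim\fa,\qquad N:=|\Delta|/2,\qquad m:=N+2\ell .
\]

Let $P_1,\dots,P_\ell$ be homogeneous generators of $\bbR[\fa]^W$. Their degrees $d_i$ satisfy $\sum_i(d_i-1)=N$. By Chevalley's restriction theorem, they extend to $K$-invariant polynomials on $\fp$. The automorphism $\mathbf c:=e^{(i\pi/2)\ad z}$ of $\fg_\bbC$ fixes $\fa$ pointwise and maps $(\fh_\bbC,\fq_\bbC)$ onto $(\fk_\bbC,\fp_\bbC)$. Composing with $\mathbf c$, we extend the $P_i$ to $H$-invariant polynomials on $\fq$, denoted by the same letters.

\begin{lemma}[Normal form]\label{lem:model}
(i) The cone $\Theta$ is nonempty, and $F$ is finite, convex, analytic and $H$-invariant on it.\\
(ii) The $H$-orbit of $\theta\in\Theta$ contains exactly one dominant element $\lambda(\theta)$ of $\fa$. It is determined by $P_1(\theta),\dots,P_\ell(\theta)$.\\
(iii) $\lim_{s\to\infty}F(s\theta)/s=-T(\theta)$, where $T(\theta):=\min_{x\in\calX}B(\theta,x)=B(z,\lambda(\theta))$.
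\end{lemma}

\begin{proof}
(i) Since $H=\exp(\ad\fp_1)K_0$ and $K_0$ fixes $z$, every $x\in\calX$ is $e^{\ad Y}z$ with $Y\in\fp_1$. Let $\nu$ be the spectral measure of the symmetric operator $\ad Y$ at the unit vector $z/|z|$. It is even because $\sigma Y=-Y$ and $\sigma z=-z$. Its second moment is $|[Y,z]|^2/|z|^2=|Y|^2/|z|^2$. Using Jensen's inequality for $r\mapsto\cosh(2\sqrt r)$, we get
\[
B(z,x)=|z|^2\int e^{\omega}\,\nu(\dd\omega)>0,\qquad
|x|^2=|z|^2\int\cosh(2\omega)\,\nu(\dd\omega)\ge|z|^2\cosh\frac{2|Y|}{|z|}.
\]
Hence $\calX$ is closed and is the Riemannian symmetric space $H/K_0$. The volume of $\{|Y|\le r\}$ grows at most exponentially, so $\int e^{-\epsilon|x|}\mu(\dd x)<\infty$ for every $\epsilon>0$. Thus $F$ is finite on $\Theta$. It is convex and analytic as the logarithm of a Laplace transform, and invariant because $\mu$ is.

By invariance, $B(x,x')>0$ for all $x,x'\in\calX$, so the dual cone of $\calX$ contains $\calX$. The span of $\calX$ is $\fh$-stable, so it contains $[\fp_1,z]=\fk_1$ and $[\fp_1,\fk_1]$. The latter space is $\fp_0$, since $\fg_0=[\fg_1,\fg_{-1}]$ by simplicity. Hence the dual cone has a nonempty interior, and this interior is $\Theta$.

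(ii) The function $B(\theta,\cdot)$ attains its minimum on $\calX$. Acting by $H$, we may assume that it does so at $z$. Then $\theta$ is orthogonal to the tangent space $\fk_1$, so $\theta\in\fp_0$. Acting by $K_0$, we may assume that $\theta\in\fa$ and that $\alpha(\theta)\ge0$ for the positive roots with $\alpha(z)=0$. If $\alpha(z)=1$, take $0\neq E\in\fg^\alpha$ and $Y:=E-\sigma E\in\fp_1$. The second-order condition at the minimum is
\[
0\le B(\theta,[Y,[Y,z]])=2\alpha(\theta)|E|^2 .
\]
So $\theta$ is dominant. Finally, the $P_i$ separate the dominant elements of $\fa$.

(iii) The formula for $T$ follows from the proof of (ii). The limit holds because the $L^s$-norm of the bounded, continuous and integrable function $e^{-B(\theta,\cdot)}$ tends to its supremum.
\end{proof}

In particular, the $P_i$ are real on $\Theta$, hence on $\fq$. The invariant $\delta:=\prod_{\alpha>0}\alpha^2$ is a polynomial in the $P_i$, so it also extends to $\fq$. We call $\theta$ \emph{regular} if $\delta(\theta)\ne0$.

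If $\lambda\in\fa$ is regular, then $[\fh,\lambda]$ is spanned by the vectors $E-\tau E$ with $E\in\fg^\alpha$, $\alpha>0$, and it is the $B$-orthogonal complement of $\fa$ in $\fq$. The differentials $\dd P_i(\lambda)$ vanish on this complement and restrict to a basis of $\fa^*$. Therefore the map $\lambda(\cdot)$ is analytic near a regular point $\theta=g\lambda(\theta)$, $g\in H$, and
\begin{equation}\label{eq:dlambda}
B\big(v,\dd\lambda(\theta)[\eta]\big)=B(v,g^{-1}\eta),\qquad v\in\fa,\ \eta\in\fq .
\end{equation}

\begin{example}[Hyperboloid distributions]\label{ex:hyp}
Let $\fg=\mathfrak{so}(1,d+1)$ with $d\ge2$. Then $\fh=\mathfrak{so}(1,d)$, and $\fq$ is the Minkowski space with product $\langle x,y\rangle=x_0y_0-\sum_{i=1}^d x_iy_i$. Up to scaling, $\calX$ is the forward unit hyperboloid $\bbL^d$, the cone $\Theta$ is the open forward light cone, and $p_\theta\propto e^{-\langle\theta,x\rangle}$. Here $\ell=N=1$ and $P_1(\theta)=\langle\theta,\theta\rangle$.
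\end{example}

\begin{example}[Poincar\'e and Siegel distributions]\label{ex:siegel}
Let $\fg=\mathfrak{sp}(2n,\bbC)$. Then $\fh=\mathfrak{sp}(2n,\bbR)$, and $\fq=i\fh$ is identified with the real symmetric matrices of size $2n$, with the action $\theta\mapsto g^{-\top}\theta g^{-1}$. We have $\Theta=\Sym^+(2n,\bbR)$, and $\calX$ is the Siegel upper-half space of symmetric matrices $X+iY$ with $Y\succ0$. The distributions are proportional to
\[
\exp\left(-\tr\left(\theta\begin{bmatrix}Y+XY^{-1}X&XY^{-1}\\ Y^{-1}X&Y^{-1}\end{bmatrix}\right)\right)\frac{\dd X\,\dd Y}{(\det Y)^{n+1}} .
\]
For $n=1$ they are the Poincar\'e distributions. Here $\ell=n$ and $N=n^2$. The $P_i$ are the nonconstant coefficients of $y\mapsto\det(\theta+y\Omega)$, where $\Omega=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$.
\end{example}

\subsection{Statistical $f$-divergences and canonical terms}

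In this subsection, we introduce the canonical terms and prove that they suffice.

For a convex $f:(0,\infty)\to\bbR$ with $f(1)=0$, let
\[
D_f[p_\theta:p_{\theta'}]:=\int_\calX p_\theta\, f(p_{\theta'}/p_\theta)\,\dd\mu\in[0,\infty].
\]
Two pairs $(\theta,\theta')$ and $(\xi,\xi')$ in $\Theta^2$ are \emph{equivalent} if $D_f[p_\theta:p_{\theta'}]=D_f[p_\xi:p_{\xi'}]$ for every such $f$. Throughout, $\theta_t:=(1-t)\theta+t\theta'$, and similarly for other pairs. The skew Bhattacharyya distances are
\[
J_t(\theta,\theta'):=-\log\int_\calX p_\theta^{1-t}p_{\theta'}^t\,\dd\mu=(1-t)F(\theta)+tF(\theta')-F(\theta_t),\qquad 0<t<1.
\]
The next lemma is classical in the comparison of experiments~\cite{Torgersen}.

\begin{lemma}\label{lem:equiv}
The following conditions are the same:\\
(a) the pairs $(\theta,\theta')$ and $(\xi,\xi')$ are equivalent;\\
(b) $J_t(\theta,\theta')=J_t(\xi,\xi')$ for all $t\in(0,1)$, that is, $F(\theta_t)-F(\xi_t)$ is affine on $[0,1]$;\\
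(c) the law of $U:=\log(p_{\theta'}/p_\theta)$ under $p_\theta$ is the law of $\wt U:=\log(p_{\xi'}/p_\xi)$ under $p_\xi$.
\end{lemma}

\begin{proof}
The generators $f(u)=1-u^t$ show that (a) implies (b). The Laplace transform $E_\theta[e^{tU}]=e^{-J_t}$ on $(0,1)$ determines the law of $U$, so (b) implies (c). Since $D_f=E_\theta[f(e^U)]$, (c) implies (a).
\end{proof}

\begin{definition}[Canonical terms]
The canonical terms of $(\theta,\theta')$ are the coefficients $S_{ij}$ in
\[
P_i(u\theta+v\theta')=\sum_{j=0}^{d_i}S_{ij}(\theta,\theta')\,u^{d_i-j}v^j,\qquad i=1,\dots,\ell .
\]
Their number is $\sum_i(d_i+1)=m$. We write $S:=(S_{ij}):\fq^2\to\bbR^m$.
\end{definition}

In Example~\ref{ex:hyp}, $S=(\langle\theta,\theta\rangle,2\langle\theta,\theta'\rangle,\langle\theta',\theta'\rangle)$. In Example~\ref{ex:siegel}, $S$ lists the nonconstant coefficients of $\det(u\theta+v\theta'+y\Omega)$. For $n=1$ these are $\det\theta$, $\det\theta\,\tr(\theta'\theta^{-1})$ and $\det\theta'$.

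Let $\calA$ be the group of linear isometries of $\fa$ which permute the simple roots and fix $z$. Inspection of the Dynkin diagrams shows that $\calA$ is trivial except in two cases, where it has order two. The first is type $A_{2r-1}$, $r\ge2$, with $z$ at the middle node. The second is type $D_\ell$, $\ell\ge4$, with $z$ at the first node (any end node if $\ell=4$).

For $A\in\calA$, let $S^A$ be defined as $S$, using the generators $P_i\circ A$ of $\bbR[\fa]^W$. By Lemma~\ref{lem:model}(ii) and homogeneity,
\begin{equation}\label{eq:SA}
S(\xi,\xi')=S^A(\theta,\theta')\iff \lambda(\xi_t)=A\lambda(\theta_t)\ \text{ for all }t\in[0,1].
\end{equation}
Since $P_i(\xi_t)$ and $(P_i\circ A)(\lambda(\theta_t))$ are polynomials in $t$, it is enough that the right-hand side holds on a subinterval.

\begin{proposition}[Sufficiency]\label{prop:suff}
If $S(\xi,\xi')=S^A(\theta,\theta')$ for some $A\in\calA$, then the two pairs are equivalent.
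\end{proposition}

\begin{proof}
If $A$ is the identity, then $F(\xi_t)=F(\theta_t)$ by \eqref{eq:SA}, and Lemma~\ref{lem:equiv} applies.

Otherwise, $A$ is the restriction of an automorphism $\varphi$ of $\fg$ commuting with $\sigma$. In type $A_{2r-1}$ we have $A=-w_0$, where $w_0$ is the longest element of $W$, and we take $\varphi=\sigma k$ with $k\in K$ representing $w_0$. In type $D_\ell$ the algebra $\fg$ is split or complex, and we let $\varphi$ permute Chevalley generators $e_i$, $-\sigma e_i$. As $\varphi$ fixes $z$, it preserves $\fh$, $\fq$, $\calX$, $\mu$, $\Theta$ and $F$. Hence again $F(\xi_t)=F(\theta_t)$.
\end{proof}

\subsection{Generic pairs}\label{sec:generic}

In this subsection, we view $t\mapsto\lambda(\theta_t)$ as an algebraic function and show that its Galois group is almost always $W$.

Suppose that the segment $\{\theta_t:0\le t\le1\}$ contains a regular point. Then all but finitely many of its points are regular, so $\lambda(t):=\lambda(\theta_t)$ is regular and analytic on some open interval $\calI\subset(0,1)$. Let $L$ be the field of meromorphic functions on $\calI$ generated over $\bbC(t)$ by the coordinates of $\lambda$. Since $P_i(\lambda(t))\in\bbR[t]$, the vector $\lambda$ is algebraic over $\bbC(t)$ and all its conjugates have the form $w\lambda$, $w\in W$. Therefore
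\begin{equation}\label{eq:galois}
L/\bbC(t)\ \text{ is a Galois extension of degree at most }|W|.
\end{equation}
If the degree equals $|W|$, then for each $w\in W$ there is an automorphism $\gamma_w$ with $\gamma_w\lambda=w\lambda$.

For $v\in\fa$, put $\rho_v(\theta,y):=\prod_{w\in W}\big(y-B(v,w\lambda(\theta))\big)$. This is a polynomial in $y$ and the $P_i(\theta)$, so it extends to $\fq_\bbC\times\bbC$.

\begin{definition}[Generic pair]
A pair $(\theta,\theta')\in\Theta^2$ is generic if $\rho_v(\theta_t,y)$ is irreducible in $\bbC[t,y]$ for some $v\in\fa$.
\end{definition}

The segment of a generic pair contains a regular point, since otherwise $\rho_v(\theta_t,\cdot)$ would have a multiple root for all $t$. Moreover $[L:\bbC(t)]=|W|$, because $B(v,\lambda)$ has this degree over $\bbC(t)$.

\begin{lemma}\label{lem:generic}
Every pair outside a proper algebraic subset of $\Theta^2$ is generic, and the differential $\dd S$ has rank $m$ there.
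\end{lemma}

\begin{proof}
Step 1. Fix a regular $v$. The irreducible factors of $\rho_v$ on $\fq_\bbC\times\bbC$, taken monic in $y$, are permuted by the connected group $H_\bbC=\mathbf c^{-1}K_\bbC\,\mathbf c$, so each of them is invariant. This group realizes $W$ on $\fa$. Hence the restriction of a factor to $\fa\times\bbC$ is $W$-invariant. It is also a product of some of the distinct linear forms $y-B(v,w\,\cdot)$, which $W$ permutes transitively. Thus $\rho_v$ is irreducible.

Bertini's theorem~\cite[Theorem 3.3.1]{Lazarsfeld} states in particular that the preimage of a general line under a dominant morphism from an irreducible complex variety to a projective space of dimension at least two is irreducible. We apply it to the projection $\{\rho_v=0\}\to\fq_\bbC$. For $(\theta,\theta')$ in a nonempty Zariski open set, $\rho_v(\theta_t,y)$ is then a power of an irreducible polynomial. The exponent is one as soon as $\rho_v(\theta,\cdot)$ has simple roots, which is another nonempty Zariski open condition. Since $\Theta^2$ is Zariski dense in $\fq_\bbC^2$, the first assertion follows.

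Step 2. It suffices to find one complex point where $\dd S$ has rank $m$. Using $\mathbf c$, we may work with the $K$-invariant polynomials $P_i$ on $\fp$. For $\alpha>0$, choose $E_\alpha\in\fg^\alpha$ with $2|E_\alpha|^2=1$, and put $X_\alpha:=E_\alpha-\sigma E_\alpha\in\fp$ and $Y_\alpha:=E_\alpha+\sigma E_\alpha\in\fk$. Then $[Y_\alpha,\lambda]=-\alpha(\lambda)X_\alpha$ for $\lambda\in\fa$. The $\fa$-component of $[Y_\alpha,X_\beta]$ is zero for $\beta\ne\alpha$, and for $\beta=\alpha$ it is the vector $h_\alpha$ which is $B$-dual to $\alpha$. Differentiating the identity $\dd P_i(x)\big[[Y_\alpha,x]\big]=0$ at a regular $\lambda\in\fa$ in the direction $X_\beta$ gives
\begin{equation}\label{eq:hessian}
\dd^2P_i(\lambda)[X_\alpha,X_\beta]=\begin{cases}\dd P_i(\lambda)[h_\alpha]/\alpha(\lambda)&\text{if }\beta=\alpha,\\0&\text{otherwise.}\end{cases}
\end{equation}

Choose regular $a,b\in\fa$ such that the $N$ numbers $\alpha(a)/\alpha(b)$, $\alpha>0$, are distinct. This is possible because $\Delta$ is reduced. Consider the map
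\[
\fa\times\fa\times\bbR^N\ni(a,b,y)\longmapsto\Big(P_i\big(a+t\big(b+\textstyle\sum_\alpha y_\alpha X_\alpha\big)\big)\Big)_i\in\bbR[t]^\ell ,
\]
whose coefficients are $S(a,b+\sum_\alpha y_\alpha X_\alpha)$. Take its Jacobian at $y=(\epsilon,\dots,\epsilon)$ and divide the $y$-columns by $\epsilon$. By \eqref{eq:hessian}, as $\epsilon\to0$ the result tends to the linear map
\[
(a',b',y')\longmapsto\Big(\dd P_i(a+tb)\Big[a'+tb'+t^2\sum_{\alpha>0}\frac{y'_\alpha h_\alpha}{\alpha(a+tb)}\Big]\Big)_i .
\]
On the kernel, the vector in brackets vanishes for all but finitely many $t$. Its possible poles are distinct and nonzero, so $y'=0$, and then $a'=b'=0$. Hence the Jacobian has rank $2\ell+N$ for small $\epsilon\ne0$.
\end{proof}

\section{Minimality and completeness of the canonical terms}\label{sec:converse}

\subsection{The skew Bhattacharyya distances and the number of terms}

In this subsection, we find $m$ functionally independent divergences by considering highly concentrated distributions.

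\begin{proposition}\label{prop:rank}
There exist $t_1,\dots,t_m\in(0,1)$ such that $\mathbf J:=(J_{t_1},\dots,J_{t_m}):\Theta^2\to\bbR^m$ is a submersion outside a closed set of Lebesgue measure zero.
\end{proposition}

\begin{proof}
Step 1. By Lemma~\ref{lem:generic}, we can fix a generic pair of regular points $(\theta,\theta')$ at which $\dd S$ has rank $m$. Let $\calI$, $\lambda(t)$ and $L$ be as in \S\ref{sec:generic}. For $t\in\calI$, the function
\[
j_t(\theta,\theta'):=T(\theta_t)-(1-t)T(\theta)-tT(\theta')
\]
is analytic near this pair. We claim that a tangent vector $(\eta,\eta')$ annihilated by all $\dd j_t$, $t\in\calI$, is annihilated by $\dd S$.

The vector $\zeta(t):=\dd\lambda(\theta_t)[\eta_t]\in\fa$ is the unique solution of the linear system
\[
\dd P_i(\lambda(t))[\zeta(t)]=r_i(t),\qquad r_i(t):=\sum_j\dd S_{ij}[\eta,\eta']\,(1-t)^{d_i-j}t^j,\qquad i=1,\dots,\ell .
\]
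So its coordinates lie in $L$. Since $\dd P_i(w\lambda)[w\zeta]=\dd P_i(\lambda)[\zeta]$, uniqueness gives $\gamma_w\zeta=w\zeta$. By assumption, $B(z,\zeta(t))=\dd T(\theta_t)[\eta_t]$ is affine in $t$, hence fixed by every $\gamma_w$. Thus $B(wz-z,\zeta)=0$ for all $w\in W$. The vectors $wz-z$ span a nonzero $W$-stable subspace, which must be $\fa$. Therefore $\zeta=0$ and all $r_i$ vanish, which proves the claim.

Consequently, there are $t_1,\dots,t_m\in\calI$ such that $\dd j_{t_1},\dots,\dd j_{t_m}$ are linearly independent at $(\theta,\theta')$.

Step 2. If differentiable convex functions converge pointwise on an open convex set to a differentiable function, then their gradients converge~\cite[Theorem 25.7]{Rockafellar}. By Lemma~\ref{lem:model}(iii), this applies to $F(s\,\cdot)/s\to-T$ on small balls around $\theta$, $\theta'$ and the $\theta_{t_k}$. So the differential of $(\theta,\theta')\mapsto J_{t_k}(s\theta,s\theta')/s$ at our pair tends to $\dd j_{t_k}$. Hence $\dd\mathbf J$ has rank $m$ at $(s\theta,s\theta')$ for large $s$. Some $m\times m$ minor of $\dd\mathbf J$ is then a nonzero analytic function on the connected set $\Theta^2$, and its zero set has measure zero.
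\end{proof}

\subsection{Moments modulo primes}

The previous argument sees the function $T$ only in the limit $s\to\infty$, whereas completeness concerns one fixed pair. In this subsection, we show that the moments of an affine statistic at a fixed parameter already constrain its values on the finite set $Wz$.

\begin{proposition}\label{prop:moments}
Let $\lambda,\wt\lambda\in\Theta\cap\fa$ be regular, and let $u,\wt u$ be affine functions on $\fq$. If $E_\lambda[u^k]=E_{\wt\lambda}[\wt u^k]$ for all $k\ge0$, then the sets $u(Wz)$ and $\wt u(Wz)$ have a common element.
\end{proposition}

\begin{proof}
Fix linear coordinates $x$ on $\fq$, and regard $E_\lambda$ as a linear functional on $\bbC[x]$. Below, $\calR$ is a finitely generated subring of $\bbC$. We enlarge it finitely many times, each time by finitely many numbers which do not depend on the prime $p$ under consideration.

Step 1 (Integration by parts). Put $e(x):=B(\lambda,x)$. For $Y\in\fh_\bbC$, define the derivation $(\partial_YQ)(x):=\dd Q(x)\big[[Y,x]\big]$, the linear form $\phi_Y:=\partial_Ye=B([\lambda,Y],\cdot)$, and the operator $\nabla_Y:=\partial_Y-\phi_Y$. For every polynomial $Q$,
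\begin{equation}\label{eq:stein}
E_\lambda[\nabla_YQ]=0,\qquad E_\lambda\big[(P_i-P_i(z))Q\big]=0 .
\end{equation}
For real $Y$, the first identity is obtained by differentiating at $s=0$ the constant function $s\mapsto\int(Q\exp(-e))(\exp(s\ad Y)x)\,\mu(\dd x)$. This is allowed because $B(\theta,x)\ge\epsilon|x|$ on $\calX$ uniformly for $\theta$ near $\lambda$. Complex $Y$ follow by linearity. The second identity holds because $P_i$ is constant on $\calX$.

Let $E$ run through bases of the spaces $\fg^\alpha$, $\alpha>0$. After scaling, $E$ and $-\sigma E$ are the nilpotent elements of an $\mathfrak{sl}_2$-triple. Since $\tau E=\pm\sigma E$, some nonzero complex multiple $Y$ of $E+\tau E$ has $\ad Y$ diagonalizable with integer eigenvalues. From now on, $Y$ ranges over this finite set. The form $\phi_Y$ is a nonzero multiple of $B(E-\tau E,\cdot)$, because $\lambda$ is regular. Hence the common zero set of the $\phi_Y$ in $\fq_\bbC$ is $\fa_\bbC$.

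We put in $\calR$ the coefficients of $e$, $u$ and the $P_i$, the numbers $P_i(z)$, and for each $Y$ the entries of a matrix diagonalizing $\ad Y$ on $\fq_\bbC$ and of its inverse.

Step 2 (The moments lie in $\calR$). The only common zero of the homogeneous polynomials $P_i$ and $\phi_Y$ is the origin. By the Nullstellensatz, there is $n_0$ such that every monomial $M$ of degree $n_0$ can be written as
\[
M=\sum_ia_iP_i+\sum_Yb_Y\phi_Y,
\]
with $a_i,b_Y$ homogeneous of degree less than $\deg M$. We put their coefficients in $\calR$, as well as the expectations of all monomials of degree less than $n_0$. After multiplication by monomials, every monomial $M$ of degree at least $n_0$ has such an expression over $\calR$. By \eqref{eq:stein},
\[
E_\lambda[M]=\sum_iP_i(z)E_\lambda[a_i]+\sum_YE_\lambda[\partial_Yb_Y].
\]
As $\partial_Y$ preserves degrees, induction on $\deg M$ shows that $E_\lambda$ maps $\calR[x]$ into $\calR$.

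Step 3 (Reduction modulo $p$). Let $p$ be a prime. On $(\calR/p\calR)[x]$, the operator $\partial_Y^p$ is a derivation. It agrees with $\partial_Y$ on linear forms by Fermat's little theorem, so $\partial_Y^p=\partial_Y$. For a derivation $\partial$ and an element $g$ of a commutative ring of characteristic $p$, Jacobson's formula gives the operator identity $(\partial+g)^p=\partial^p+\partial^{p-1}(g)+g^p$; see~\cite[\S7.1]{Katz}. Hence, modulo $p$,
\[
\nabla_Y^p=\partial_Y^p-\partial_Y^p(e)-\phi_Y^p=\nabla_Y-\phi_Y^p .
\]
Thus $\phi_Y^pQ\in\nabla_YQ-\nabla_Y^pQ+p\calR[x]$ for $Q\in\calR[x]$. By \eqref{eq:stein} and Step 2,
\begin{equation}\label{eq:frob}
E_\lambda[\phi_Y^pQ]\in p\calR,\qquad Q\in\calR[x].
\end{equation}

The common zero set of the polynomials $P_i-P_i(z)$ and $\phi_Y$ is $Wz$. Put $\chi(y):=\prod_{v\in Wz}(y-u(v))$. By the Nullstellensatz, there is an identity
\[
\chi(u)^r=\sum_ia'_i\,(P_i-P_i(z))+\sum_Yb'_Y\phi_Y
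\]
with $r\ge1$. We put the coefficients of $\chi$, $a_i'$ and $b_Y'$ in $\calR$. Raising this identity to the $p$-th power and using \eqref{eq:stein} and \eqref{eq:frob}, we obtain
\begin{equation}\label{eq:chi}
E_\lambda[\chi(u)^{rp}Q]\in p\calR\qquad\text{for every prime $p$ and every }Q\in\calR[x].
\end{equation}

Step 4. After enlarging $\calR$, the analogue of \eqref{eq:chi} holds for $\wt\lambda$ and $\wt u$, with a polynomial $\wt\chi$ and an exponent $\wt r$. Suppose that $\chi$ and $\wt\chi$ have no common root. Then $a\chi^r+\wt a\wt\chi^{\wt r}=1$ for some polynomials $a,\wt a$, which we may assume to be in $\calR[y]$. For every prime $p$, it follows that
\[
1\in a^p\chi^{rp}+\wt a^p\wt\chi^{\wt rp}+p\calR[y].
\]
Apply the linear functional $y^k\mapsto E_\lambda[u^k]=E_{\wt\lambda}[\wt u^k]$. By Step 2, by \eqref{eq:chi} and by its analogue, $1\in p\calR$. So every prime is invertible in $\calR$. This is impossible, because the quotient of a finitely generated ring by a maximal ideal is a finite field.
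\end{proof}

\subsection{Recovering the canonical terms from the $f$-divergences}

In this subsection, we use Proposition~\ref{prop:moments} to recover one coordinate of $\lambda(\theta_t)$, and the Galois group to recover the others.

\begin{proposition}[Completeness]\label{prop:complete}
Let $(\theta,\theta')$ be generic, and let $(\xi,\xi')$ be an equivalent pair whose segment contains a regular point. Then $S(\xi,\xi')=S^A(\theta,\theta')$ for some $A\in\calA$.
\end{proposition}

\begin{proof}
Choose an open interval $\calI\subset(0,1)$ on which $\lambda(t):=\lambda(\theta_t)$ and $\wt\lambda(t):=\lambda(\xi_t)$ are both regular. Let $L$ and $\wt L$ be the corresponding fields.

Step 1. Fix $t\in\calI$ and write $\theta_t=g\lambda(t)$, $\xi_t=\wt g\wt\lambda(t)$ with $g,\wt g\in H$. Since $p_{\theta_t}\propto e^{tU}p_\theta$ and $p_{\xi_t}\propto e^{t\wt U}p_\xi$, Lemma~\ref{lem:equiv} shows that the law of $U$ under $p_{\theta_t}$ is the law of $\wt U$ under $p_{\xi_t}$. So Proposition~\ref{prop:moments} applies to $u:=U\circ g$ and $\wt u:=\wt U\circ\wt g$. By \eqref{eq:dlambda}, for $v\in Wz$,
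\[
u(v)=F(\theta)-F(\theta')-B\big(v,g^{-1}(\theta'-\theta)\big)=F(\theta)-F(\theta')-\frac{\dd}{\dd t}B(v,\lambda(t)),
\]
and similarly for $\wt u$. Hence for each $t\in\calI$ there are $v,\wt v\in Wz$ such that
\[
\frac{\dd}{\dd t}\Big(B(v,\lambda(t))-B(\wt v,\wt\lambda(t))\Big)=F(\theta)-F(\theta')-F(\xi)+F(\xi').
\]
There are finitely many choices of $(v,\wt v)$. By analyticity, one of them works for all $t\in\calI$. For this choice,
\begin{equation}\label{eq:affine}
B(v,\lambda)-B(\wt v,\wt\lambda)\in\bbR[t].
\end{equation}

Step 2. Define real linear maps $\iota:\fa\to L$ and $\wt\iota:\fa\to\wt L$ by $\iota(a):=B(a,\lambda)$ and $\wt\iota(a):=B(a,\wt\lambda)$. We have $\gamma_w\iota(a)=\iota(w^{-1}a)$. So the kernel of $\iota$ is a proper $W$-stable subspace, and $\iota$ is injective.

By \eqref{eq:affine}, the normal extension $\wt L$ contains $\iota(v)$, hence the set $\iota(Wz)$ of its conjugates. Since $Wz$ spans $\fa$, we get $L\subset\wt L$. By \eqref{eq:galois}, $\wt L=L$ and $[\wt L:\bbC(t)]=|W|$. Therefore $\wt\iota$ is injective as well, and the conjugates of $\wt\iota(\wt v)$ form the set $\wt\iota(Wz)$.

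Both $\iota(v)$ and $\wt\iota(\wt v)$ have trace zero over $\bbC(t)$, because $\sum_wwz=0$. So their difference \eqref{eq:affine} is zero. Comparing conjugates gives $\iota(Wz)=\wt\iota(Wz)$. Thus $A:=\wt\iota^{-1}\iota$ is a linear automorphism of $\fa$ with $A(Wz)=Wz$. It normalizes $W$, since both $\iota$ and $\wt\iota$ identify $W$ with the Galois group acting on $\iota(\fa)$.

Step 3. The form $B(A\cdot,A\cdot)$ on $\fa$ is $W$-invariant, so it is a multiple of $B$. The multiple is one because $A(Wz)=Wz$. Hence $A$ is orthogonal, and the relation $\wt\iota A=\iota$ means that $\wt\lambda=A\lambda$ on $\calI$.

As $A$ normalizes $W$, it permutes the reflecting hyperplanes. Every root satisfies $\max_{Wz}|\alpha|=1$, since $\alpha(Wz)\subset\{-1,0,1\}$ and $Wz$ spans $\fa$. This condition determines $\pm\alpha$ among the linear forms with the same kernel, so $A$ permutes the roots. It maps the regular dominant vector $\lambda(t)$ to a dominant vector, so it preserves the dominant chamber. Consequently, $A$ permutes the simple roots and fixes the only dominant element $z$ of $Wz$. Thus $A\in\calA$, and \eqref{eq:SA} completes the proof.
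\end{proof}

We can now state and prove the main result.

\begin{theorem}[Minimal and complete canonical terms]\label{thm:main}
Let $\{p_\theta\}_{\theta\in\Theta}$ be any of the families of \S\ref{sec:model}, and let $m=N+2\ell$.\\
(i) (Sufficiency) Every $f$-divergence $D_f[p_\theta:p_{\theta'}]$ is a function of $S(\theta,\theta')\in\bbR^m$.\\
(ii) (Minimality) If $\Phi:\Theta^2\to\bbR^k$ is continuous and every $f$-divergence is a function of $\Phi$, then $k\ge m$.\\
(iii) (Completeness) For Lebesgue almost every $(\theta,\theta')\in\Theta^2$ and for every $(\xi,\xi')\in\Theta^2$,
\[
D_f[p_\theta:p_{\theta'}]=D_f[p_\xi:p_{\xi'}]\ \text{ for all }f\iff S(\xi,\xi')=S^A(\theta,\theta')\ \text{ for some }A\in\calA .
\]
This also holds whenever $(\theta,\theta')$ is generic and some $\xi_t$, $0\le t\le1$, is regular.
\end{theorem}

\begin{proof}
(i) This is Proposition~\ref{prop:suff} with $A$ the identity.

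(ii) By Proposition~\ref{prop:rank} and the inverse function theorem, $\mathbf J$ is injective on some $m$-dimensional ball in $\Theta^2$. Since $\mathbf J$ is a function of $\Phi$, the map $\Phi$ is injective on this ball. Invariance of domain gives $k\ge m$.

(iii) The last sentence follows from Propositions~\ref{prop:suff} and~\ref{prop:complete}. Almost every pair is generic by Lemma~\ref{lem:generic}. It remains to show that almost no pair is equivalent to an element of $\Sigma:=\{(\xi,\xi')\in\Theta^2:\delta(\xi)=0\}$.

The set $\Sigma$ is an open subset of a real algebraic set, so it is a finite union of smooth manifolds. Let $M$ be one of them. Since $\delta(\xi)$ is a nonzero polynomial in the terms $S_{i0}=P_i(\xi)$, the image $S(M)$ lies in a hypersurface of $\bbR^m$. So $S|_M$ has rank less than $m$ everywhere. This rank is locally constant on a dense open subset of $M$. There $\mathbf J|_M$ also has rank less than $m$, because $\mathbf J$ is constant on the fibers of $S$. Having rank $m$ is an open condition, so $\mathbf J|_M$ has rank less than $m$ on all of $M$.

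By Sard's theorem, $\mathbf J(\Sigma)$ has measure zero. By Proposition~\ref{prop:rank}, so does $\mathbf J^{-1}(\mathbf J(\Sigma))$, and this set contains every pair equivalent to an element of $\Sigma$.
\end{proof}

\begin{remark}[Compact duals]
Take instead $\tau=\sigma$, $H=K$, $\fq=\Theta=\fp$ and $\calX=Kz$ with the metric $B$, and let $\mathbf c$ be the identity. Then Lemma~\ref{lem:model} is classical, with $T(\theta)=B(w_0z,\lambda(\theta))$. The only further change needed is to replace $z$ by $w_0z$ in Step 1 of Proposition~\ref{prop:rank}. So Theorem~\ref{thm:main} also holds for these families, which include the von Mises-Fisher distributions and the Bingham distributions on Grassmannians.
\end{remark}

\section{The Siegel, Poincar\'e and hyperboloid distributions}\label{sec:examples}

\subsection{Canonical terms versus maximal invariants}

In this subsection, we compare Theorem~\ref{thm:main} with the reduction to a maximal invariant.

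When $\fg$ is complex, $\fh$ is a simple Hermitian Lie algebra and $\fq=i\fh$. Every irreducible Hermitian symmetric space of noncompact type arises as $\calX$ in this way~\cite[\S3.1]{MNO}.

\begin{corollary}\label{cor:hermitian}
Let $\fg$ be complex. Almost every pair lies on a manifold of dimension $3N$ which consists of equivalent pairs, whereas every $H$-orbit in $\Theta^2$ has dimension at most $2N+\ell$. The difference $N-\ell$ is positive unless $\calX$ is the Poincar\'e plane.
\end{corollary}

\begin{proof}
We have $\dim\fh=\dim\fq=2N+\ell$. Near a point where $\dd S$ has rank $m$, the fiber of $S$ is a manifold of dimension $2(2N+\ell)-m=3N$. An irreducible root system has $N=\ell$ only in type $A_1$.
\end{proof}

For the Siegel distributions, $\calA$ is trivial. So the $f$-divergences of almost every pair carry exactly the same information as the polynomial $\det(u\theta+v\theta'+y\Omega)$.

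\begin{example}
Here are two equivalent pairs in different orbits, for $n=2$. Let
\[
\theta=\xi=\diag(3,12,3,12),\qquad\theta'=\diag(5,14,1,10),\qquad
\xi'=\diag\left(\begin{bmatrix}3&4\\4&12\end{bmatrix},\begin{bmatrix}3&-1\\-1&12\end{bmatrix}\right).
\]
For $2\times2$ blocks $a$ and $b$, we have $\det(\diag(a,b)+y\Omega)=\det(ab+y^2I_2)$. The products $ab$ for $\theta_t$ and $\xi_t$ are
\[
\begin{bmatrix}9-4t^2&0\\0&144-4t^2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}9-4t^2&45t\\0&144-4t^2\end{bmatrix}.
\]
They have the same eigenvalues, so $D_f[p_\theta:p_{\theta'}]=D_f[p_\theta:p_{\xi'}]$ for every $f$. The group $\Sp(4,\bbR)$ acts on the matrices $\Omega\theta$ by conjugation, and $(\Omega\diag(a,b))^2=-\diag(ba,ab)$. The matrix $(\Omega\theta)^2$ commutes with $(\Omega\theta')^2$ but not with $(\Omega\xi')^2$. Hence no group element maps one pair to the other.
\end{example}

\subsection{Equivalent pairs of hyperboloid distributions}

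In this subsection, we return to the families of~\cite{NO22}, for which the exceptional set of Theorem~\ref{thm:main}(iii) can be described exactly.

\begin{theorem}[Classification for the hyperboloid distributions]\label{thm:hyperboloid}
Let $d\ge2$. Two pairs $(\theta,\theta')$ and $(\xi,\xi')$ of parameters of hyperboloid distributions on $\bbL^d$ are equivalent if and only if at least one of the following holds:\\
(a) $(\langle\theta,\theta\rangle,\langle\theta',\theta'\rangle,\langle\theta,\theta'\rangle)=(\langle\xi,\xi\rangle,\langle\xi',\xi'\rangle,\langle\xi,\xi'\rangle)$;\\
(b) $\theta'=\theta$ and $\xi'=\xi$;\\
(c) $d=2$, and $\theta'=c\theta$, $\xi'=c\xi$ for the same $c>0$.
\end{theorem}

\begin{proof}
Conditions (a) and (b) are sufficient. Every parameter is regular, and $\calA$ is trivial. For $v\ne0$ we have $\rho_v(\theta_t,y)=y^2-C\langle\theta_t,\theta_t\rangle$ with $C>0$. This polynomial is reducible exactly when $\langle\theta,\theta'\rangle^2=\langle\theta,\theta\rangle\langle\theta',\theta'\rangle$, that is, when $\theta$ and $\theta'$ are proportional. So if one of two equivalent pairs is not proportional, Theorem~\ref{thm:main}(iii) gives (a).

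It remains to treat $\theta'=c\theta$ and $\xi'=\wt c\,\xi$. All divergences of the first pair vanish exactly when $c=1$, which accounts for (b). Assume that $c,\wt c\ne1$. Put $\kappa:=\langle\theta,\theta\rangle^{1/2}$, $\wt\kappa:=\langle\xi,\xi\rangle^{1/2}$ and $\nu:=(d-1)/2$. In terms of the modified Bessel function $K_\nu$, the log-normalizer is~\cite{Jensen,NO22}
\[
F(s\theta)=\log K_\nu(\kappa s)-\nu\log(\kappa s)+\mathrm{const},\qquad s>0 .
\]
Hence $F(\theta_t)$ is analytic on the half-line $\{t:1+(c-1)t>0\}$ and tends to $+\infty$ at its endpoint $1/(1-c)$. The same holds for $F(\xi_t)$ with $\wt c$.

If the pairs are equivalent, then $F(\theta_t)-F(\xi_t)$ is affine on the intersection of the two half-lines. At a finite endpoint of this intersection both terms must tend to $+\infty$, so $c=\wt c$.

When $c=\wt c$, Lemma~\ref{lem:equiv} shows that the pairs are equivalent exactly when $\log K_\nu(\kappa s)-\log K_\nu(\wt\kappa s)$ is affine in $s>0$. For $d=2$ this always holds, since $K_{1/2}(x)=\sqrt{\pi/(2x)}\,e^{-x}$. This is case (c). For $d\ge3$, the expansion
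\[
\log K_\nu(x)=-x+\frac12\log\frac{\pi}{2x}+\frac{4\nu^2-1}{8x}+O(x^{-2}),\qquad x\to\infty,
\]
forces $\kappa=\wt\kappa$, which gives (a).
\end{proof}

By the correspondence principle of~\cite[\S3.3]{NO22}, which is linear in the parameters and preserves all $f$-divergences, the case $d=2$ also classifies the pairs of Poincar\'e distributions.

\begin{remark}[Foliation]
Take $(\xi,\xi')=(\theta',\theta)$ in Theorem~\ref{thm:hyperboloid}. In every dimension, $D_f[p_\theta:p_{\theta'}]=D_f[p_{\theta'}:p_\theta]$ holds for all $f$ if and only if $\langle\theta,\theta\rangle=\langle\theta',\theta'\rangle$. The symmetry on these leaves was proved in~\cite{NO22}, where the converse is stated for the Poincar\'e distributions.
\end{remark}

\section{Conclusion}\label{sec:concl}

The three terms of Nielsen and Okamura are both a maximal invariant and the polarizations of a quadratic form. In higher rank these two descriptions can differ, and the $f$-divergences follow the second one. We proved that the $N+2\ell$ polarizations of the basic invariants determine all $f$-divergences (\S\ref{sec:family}), that their number is minimal, and that for almost every pair they can be recovered from the $f$-divergences up to the group $\calA$ (\S\ref{sec:converse}). For the hyperboloid and Poincar\'e distributions, we classified all equivalent pairs (\S\ref{sec:examples}). For $\ell\ge2$, we have not classified the equivalences within the exceptional set of measure zero. Case (c) of Theorem~\ref{thm:hyperboloid} shows that nontrivial exceptions already occur for $\ell=1$.

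\end{document}
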